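# Prediction Sets for Counterfactual Utilities: Losslessness, the Sharp Price, and Conformal Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets are a lossless interface for risk-averse decisions when the utility depends only on the realized outcome. Many goals, such as avoiding harm or beating the average alternative, depend on several potential outcomes, whose joint law no experiment identifies. We determine how much the interface loses for such goals.

Let $\rho(K,m)$ be the factor by which miscoverage must be inflated for $m$ nested sets per action to reproduce every valid certificate for a utility of $K$ potential outcomes. One set is lossless for $K=2$ and has price exactly $K/2$ in general. No fixed number of sets is lossless for $K\ge3$. Our main theorem shows that $\rho(K,m)-1$ is within universal constants of $r-1$ for all $K\ge3$ and $m\ge 1$, and is asymptotic to $r-1$ as $K,m\to\infty$. Here $r$ solves $\mathbb E[r^{-\tau}]=1/K$, and $\tau$ counts the independent uniform variables needed for their sum to exceed $m-1$. In particular, order $(\log K)/\varepsilon$ nested sets are necessary and sufficient for price $1+\varepsilon$ when $\varepsilon\le 1$.

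The lower bounds hold for every decision rule. For monotone utilities, a randomized quantile chart that ignores the utility matches the optimal price asymptotically whenever that price stays bounded. Finally, a conformal procedure approaches the optimal value of $m$ nested sets with finite-sample validity.

## 1 Introduction

### 1.1 Prediction sets and counterfactual utilities

A forecaster reports a prediction set, and a decision-maker takes the action whose worst case over that set is best. Kiyani et al. (2025) proved that this division of labor costs a risk-averse agent nothing. Zheng and Jin (2026) extended the result to actions that change the outcome. They use one set for each potential outcome $Y(a)$ and require coverage under the induced policy.

In both theories, the utility of an action involves a single outcome. Counterfactual goals often involve more:

- Harm compares $Y(a)$ with the outcome under control.
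- Synergy between two drugs is a contrast of four potential outcomes.
- Beating a randomly chosen treatment involves all of them.

A certificate for such a goal must hold under every dependence among the potential outcomes.

Separate sets can then be wasteful. Suppose a decision fails when $L_1+\dots+L_K\ge Ks$, where each $L_a$ is standard exponential and $s\ge1+\log K$. By convexity, sets whose product excludes failure have miscoverage probabilities summing to at least $Ke^{-s}$. Yet Markov's inequality for $\sum_a(L_a-s+1)_+$ bounds the failure probability by $e^{1-s}$ under any dependence. The sets lose a factor of at least $K/e$. This leads to our question:

> *How much do per-action prediction sets lose when a decision is judged on several potential outcomes, and how many sets repair the loss?*

### 1.2 Preview of results

We allow $m$ nested sets per action and measure their price $\rho(K,m)$ on the miscoverage scale. Section 2 shows that a max–min rule extracts everything these sets can convey, so the price cannot be lowered by changing the rule.

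Section 3 determines the price. Its main result, Theorem 3.2, characterizes $\rho(K,m)$ through a renewal equation. The principal cases are as follows.

| Regime | Price $\rho(K,m)$ |
|---|---|
| $K=2$ | $1$ |
| $m=1$ | $K/2$ |
| $K\ge3$ fixed, $m\to\infty$ | $1+\Theta(1/m)$ |
| $m$ fixed, $K\to\infty$ | $\Theta(K^{1/m})$ |
| $K\to\infty$, $(\log K)/m\to t\in(0,\infty)$ | $(e^t-1)/t+o(1)$ |
| $K\to\infty$, $(\log K)/m\to0$ | $1+(1+o(1))\dfrac{\log K}{2m}$ |

Every differentiable criterion with $K$ nonzero partial derivatives at some point incurs this worst-case price (Theorem 3.4). When the price is bounded, knowing which monotone utility will be used gives the forecaster no asymptotic advantage (Theorem 3.5). Section 4 constructs the sets from logged data and bounds their regret.

### 1.3 Related work

We build on Kiyani et al. (2025) and Zheng and Jin (2026). Wang and Dobriban (2026) and Zhu et al. (2026) study other objectives and guarantees for a single outcome. Our weighted nested sets are finitely valued versions of the fuzzy prediction sets of Koning and van Meer (2025). Our results quantify how many values such sets need.

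Koch and Imai (2025) develop decision theory with counterfactual losses. Kallus (2022) bounds the harm rate, and Jin and Egami (2026) control it conformally for two actions and binary outcomes. Lei and Candès (2021) and Zhang and Richardson (2025) combine per-action intervals to cover individual treatment effects. Ji et al. (2023) use transport duality for partial identification, and Gao et al. (2025) treat several margins. Embrechts and Puccetti (2006) use dual bounds to improve box bounds in risk aggregation. To our knowledge, this literature does not determine the loss from finitely many sets.

The case $m=1$ rests on classical combinatorics. For $K=2$ it is the König–Strassen theorem (Strassen, 1965). The constant $K/2$ is the bound of Lovász (1975) for covers of $K$-partite hypergraphs, which Aharoni et al. (1996) showed to be tight. Our contribution in that case is the connection to decisions and a lower bound against every decision rule. The characterization for general $m$ is, to our knowledge, new. Its proof borrows randomly shifted grids, familiar from online bidding (Chrobak et al., 2008), and countermonotone rearrangement (Puccetti and Rüschendorf, 2012). Lemma A.6(b) is an elementary special case of a result of Mao et al. (2019).

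## 2 A decision-theoretic framework for counterfactual utilities

Let $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. A unit has features $X$ and potential outcomes $\mathbf Y=(Y(a))_{a\in\mathcal A}$ in $\mathcal Y=\prod_a\mathcal Y_a$. Each $\mathcal Y_a$ is finite, and none of our constants depends on its size. The pointwise optimization problems below range over finite unions of polytopes, and we fix measurable choices of their solutions.

A utility is a map $u:\mathcal A\times\mathcal Y\to[0,1]$. It has *order at most $k$* if each $u(a,\cdot)$ depends on at most $k$ coordinates. The utilities of Zheng and Jin (2026) have order one.

### 2.1 Risk-averse objective: certificates under every coupling

Let $\mu_x=(\mu_{x,a})_a$ collect the conditional laws of the $Y(a)$ given $X=x$. A law is *compatible* if it has the true feature distribution and these conditional margins. For a policy $\pi$ and a certificate $\eta:\mathcal X\to[0,1]$, the direct problem is

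$$
V(\alpha)=\sup_{\pi,\eta}\Big\{\mathbb E[\eta(X)]:\ Q\big(u(\pi(X),\mathbf Y)\ge\eta(X)\big)\ge1-\alpha\ \text{ for all compatible }Q\Big\}.\tag{1}
$$

Any random seed is regarded as part of $X$.

For $B\subseteq\mathcal Y$ and margins $\mu$, let $W(B,\mu)$ be the largest probability of $B$ under a coupling of $\mu$. Write $B(a,\eta)=\{y:u(a,y)<\eta\}$ for the failure set. Choosing the worst coupling at each $x$ shows that the constraint in (1) is

$$
\mathbb E\big[W\big(B(\pi(X),\eta(X)),\mu_X\big)\big]\le\alpha.\tag{2}
$$

### 2.2 Nested prediction sets and set-based actions

An *$m$-level family* consists of sets $C_1(x,a)\subseteq\dots\subseteq C_m(x,a)\subseteq\mathcal Y_a$ and weights $w_j(x,a)\ge0$ with $\sum_jw_j(x,a)\le1$. It assigns the penalties

$$
g_a(x,y)=\sum_{j=1}^m w_j(x,a)\,\mathbf 1\{y\notin C_j(x,a)\}.
$$

At each $x$, these are exactly the $[0,1]$-valued functions with at most $m$ distinct nonzero values. The family has *level $\alpha$* if

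$$
\mathbb E\Big[\sum_a g_a(X,Y(a))\Big]\le\alpha.\tag{3}
$$

The decision-maker forms the region $\mathcal R(x)=\{y:\sum_ag_a(x,y_a)<1\}$ and computes

$$
\nu_{\rm RA}(x;g)=\max_a\min_{y\in\mathcal R(x)}u(a,y),
$$

with $\min\varnothing=1$. She takes a maximizing action $\pi_{\rm RA}(x;g)$. By Markov's inequality, (3) makes $(\pi_{\rm RA},\nu_{\rm RA})$ feasible for (1). Let $V_m(\alpha)$ be the supremum of $\mathbb E[\nu_{\rm RA}(X;g)]$ over $m$-level families of level $\alpha$.

With $m=1$ and unit weights, $\mathcal R(x)$ is the product of ordinary prediction sets. Outcomes irrelevant to the induced action may be given the full outcome space, and then cost nothing. For utilities of order one, (3) then becomes policy-coupled coverage.

### 2.3 Could another rule extract more from the sets?

A *cover* of $B$ is a collection of functions $g_a:\mathcal Y_a\to[0,1]$ with $\sum_ag_a(y_a)\ge1$ for all $y\in B$. Its *cost* is $\sum_a\mathbb E_{\mu_a}[g_a]$. Let $W_m(B,\mu)$ be the least cost of a cover whose components each have at most $m$ nonzero values.

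**Proposition 2.1.** *(a) $W(B,\mu)$ is the least cost of a cover of $B$.*

*(b) Partition each $\mathcal Y_a$ into at most $m+1$ cells. Let $\mathcal F$ contain all laws on $\mathcal Y$ that give each cell of $\mathcal Y_a$ its $\mu_a$-probability, for every $a$. Then*

$$
\min_{\text{partitions}}\ \max_{Q\in\mathcal F}Q(B)=W_m(B,\mu).
$$

The proof is in Appendix A.1. Consider an agent who is told only $m$ nested sets per action and their exact conditional coverage probabilities. By part (b), whatever rule she uses, she can justify $(\pi,\eta)$ only if (2) holds with $W_m$ in place of $W$. Conversely, a cover of $B(\pi(x),\eta(x))$ gives $\nu_{\rm RA}(x;g)\ge\eta(x)$. Hence $V_m$ is the best value available from such a report.

## 3 The price of prediction sets

Define $\rho(K,m)$ as the smallest constant such that

$$
W_m(B,\mu)\le\rho(K,m)\,W(B,\mu)
$$

for all finite $\mathcal Y_1,\dots,\mathcal Y_K$, all $B$, and all $\mu$.

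### 3.1 When is the interface lossless?

**Theorem 3.1.** *For all $K\ge2$ and $m\ge1$,*

$$
\rho(K,m)\le1+\frac{K-2}{2m},
$$

*with equality if $K=2$ or $m=1$. For $m=1$, unit weights suffice. If $K\ge3$, then $\rho(K,m)\ge1+1/(16m)$.*

The proof is in Appendix A.2. The upper bound uses about $K$ sets to reach a constant price. The next theorem shows that about $\log K$ sets are necessary and sufficient.

### 3.2 The sharp price

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. For $x\in\mathbb R$ and $r\ge1$, set

$$
\tau(x)=\min\{n\ge0:U_1+\dots+U_n>x\},\qquad H_r(x)=\mathbb E\big[r^{-\tau(x)}\big].
$$

For $R>1$, let $r_m(R)>1$ be the unique solution of

$$
H_r(m-1)=1/R.\tag{4}
$$

**Theorem 3.2 (Sharp price).** *There are universal constants $c,C>0$ such that, for all $K\ge3$ and $m\ge1$,*

$$
c\le\frac{\rho(K,m)-1}{r_m(K)-1}\le C.
$$

*The ratio tends to $1$ as $\min(K,m)\to\infty$. More precisely, for $0<\delta\le1/8$,*

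$$
(1-5\delta)\big(r_m(\delta^2K)-1\big)\ \le\ \rho(K,m)-1\ \le\ (1+5\delta)\big(r_m(K/\delta)-1\big),\tag{5}
$$

*where the lower bound requires $K>\delta^{-2}$.*

The limit places no restriction on the relative growth of $K$ and $m$. Write $\psi(t)=(e^t-1)/t$, with $\psi(0)=1$.

**Corollary 3.3.** *The statements in the table of Section 1.2 hold. Moreover, for fixed $b>1$ and $K\to\infty$, the least $m$ with $\rho(K,m)\le b$ is*

$$
(1+o(1))\,\frac{\log K}{\psi^{-1}(b)}.
$$

The proofs are in Appendices A.3 and A.4. For the upper bound, we round an optimal cover upward on a random grid, and equation (4) describes the best grid. For the lower bound, we construct a coupling that converts almost all rounding error into additional failure probability. This coupling must waste nothing on the original failure event, because the rounding error can be arbitrarily small.

### 3.3 From the price to decisions

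**Theorem 3.4.** *(a) Let $u$ have order at most $k$, where $2\le k\le K$. For every $(\pi,\eta)$ feasible in (1), some $m$-level family of level $\rho(k,m)\alpha$ satisfies $\nu_{\rm RA}\ge\eta$ pointwise. Consequently,*

$$
V_m(\alpha)\le V(\alpha)\le V_m\big(\rho(k,m)\,\alpha\big).
$$

*(b) Let $\phi:\mathbb R^K\to\mathbb R$ be differentiable at a point where all its partial derivatives are nonzero, and let $1\le b<\rho(K,m)$. There are finite sets $\mathcal Y_a\subset\mathbb R$, a distribution, a threshold $\eta_0$, and $\alpha\in(0,1)$ such that the utility $u(a,y)=\mathbf 1\{a=1,\ \phi(y)\ge\eta_0\}$ satisfies $V_m(b\alpha)<V(\alpha)$.*

The proof is in Appendix A.5. With $k=2$, part (a) recovers the losslessness result of Zheng and Jin (2026) for finite outcome spaces. It also covers every comparison of an action with a control. Part (b) shows that the worst case needs no unusual criterion. For example, the individual interaction effect in a $2\times2$ factorial experiment has worst-case price exactly $2$ with one set per arm.

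**Remark (Regret).** Some nonsmooth utilities escape the price. If $u(a,y)=\min_{b\ne a}u_{a,b}(y_a,y_b)$, then ordinary sets are lossless for every $K$. This includes regret against the best alternative; see Appendix A.5.

### 3.4 One quantile chart for all monotone utilities

The preceding sets depend on the utility. We now remove this dependence for real outcomes. Call $u$ *monotone* if each $u(a,\cdot)$ is nondecreasing or nonincreasing in each coordinate. The direction may depend on the action and the coordinate.

Fix $\alpha,\delta>0$, put $r=r_{m+1}(1+K/(\delta\alpha))$ and $z=H_r(m)$, and draw an independent $\theta\sim{\rm Unif}(0,1)$. Define the tail levels

$$
s_j=\frac{H_r(j+\theta)-z}{1-z},\qquad j=0,\dots,m-1.
$$

For each $x,a,j$, the *chart* reports the largest lower tail and the largest upper tail of $\mathcal Y_a$ with $\mu_{x,a}$-probability at most $s_j$. Each reported tail has nominal cost $s_j$, and the whole space has nominal cost $1$. Nominal costs extend linearly to nonnegative combinations of indicators and bound the true costs from above.

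**Theorem 3.5.** *Let $u$ be any monotone utility and let $(\pi,\eta)$ be feasible in (1). There are covers of $B(\pi(x),\eta(x))$ built from constants and the reported tails, using at most $m$ tails per action, whose expected nominal cost is at most*

$$
\alpha\big\{1+(1+\delta)(r-1)\big\}.
$$

The proof is in Appendix A.6. The agent can find the cover of least nominal cost from the chart alone, by linear programming.

Fix $\alpha$ and $\delta$, and let $K\to\infty$ with $(\log K)/m\to t<\infty$. Lemma A.3 and Theorem 3.2 give $r-1\sim\rho(K,m)-1$. The hard instances in Appendix A.4 are monotone and remain hard at level $\alpha$ whenever $\alpha\psi(t)<1$. In this regime, the chart's excess price is therefore within a factor $1+\delta+o(1)$ of the best worst-case excess of $m$ sets tailored to the utility.

## 4 Constructing near-optimal conformal prediction sets

We observe i.i.d. calibration triples $(X_i,A_i,Y_i)$ for $i\le n$ and an independent test feature $X_{n+1}$ from the same population. Here $Y_i=Y_i(A_i)$. Given $X_i$, the action $A_i$ is independent of the potential outcomes and follows a known policy $\pi_b$ with $\pi_b(a\mid x)\ge1/\bar w$.

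**Step 1: model estimation.** Fit margins $\hat\mu_x$ on a separate sample, which we treat as fixed. An *option* is a pair $d=(a,\eta)$ with $\eta$ in the range of $u$ or in $\{0,1\}$. Let $g^{x,d}$ be an $m$-level cover attaining $c(x,d)=W_m(B(a,\eta),\hat\mu_x)$.

**Step 2: allocating miscoverage.** Choose distributions $\lambda_1,\dots,\lambda_{n+1}$ over options to solve

$$
\text{maximize }\sum_{i=1}^{n+1}\mathbb E_{\lambda_i}[\eta]\qquad\text{subject to}\qquad\sum_{i=1}^{n+1}\mathbb E_{\lambda_i}[c(X_i,d)]\le\alpha(n+1).
$$

This linear program is feasible because $\eta=0$ costs nothing. Take its solution of least Euclidean norm. Draw $d_i=(a_i,\eta_i)\sim\lambda_i$ independently and set $g^{(i)}=g^{X_i,d_i}$.

**Step 3: pooled calibration.** Compute

$$
\ell_i=\frac{g^{(i)}_{A_i}(Y_i)}{\pi_b(A_i\mid X_i)},\qquad \hat p=\min\Big\{1,\ \frac{\alpha(n+1)}{\bar w+\sum_{i\le n}\ell_i}\Big\}.
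$$

With probability $\hat p$, report $\hat g=g^{(n+1)}$. Otherwise report the full outcome spaces, so that $\hat g=0$. This step combines the conformal e-value argument (Vovk, 2025) with importance weighting (Tibshirani et al., 2019).

**Theorem 4.1.** *For every distribution and every fitted model,*

$$
\mathbb E\Big[\sum_a\hat g_a(Y_{n+1}(a))\Big]\le\alpha.
$$

*The induced certificate therefore holds with probability at least $1-\alpha$. With $\Delta=\mathbb E\sum_a d_{\rm TV}(\hat\mu_{X,a},\mu_{X,a})$,*

$$
\mathbb E[\nu_{\rm RA}(X_{n+1};\hat g)]\ \ge\ V_m(\alpha)-\frac{2\Delta}{\alpha}-3\sqrt{\frac{\bar w}{\alpha(n+1)}}.
$$

The proof is in Appendix A.7. By Theorem 3.4, the benchmark $V_m(\alpha)$ is at least $V(\alpha/\rho(k,m))$. Under uniform logging, the last term is small once $n\gg K/\alpha$. Calibrating each action separately by split conformal prediction at level $\alpha/K$ requires order $K^2/\alpha$ observations to give nontrivial sets.

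## Discussion

Prediction sets are lossless for every utility of at most two potential outcomes. Beyond two, their worst-case price is governed by the renewal equation (4), and logarithmically many nested sets bring it close to one.

Several questions remain. For fixed $m\ge2$, or fixed $K\ge3$, we determine $\rho(K,m)-1$ only up to constants. Sets that are not nested can generate $2^m$ cells, so Proposition 2.1 bounds their price below only by $\rho(K,2^m-1)$. Theorem 3.5 uses the true conditional quantiles, whereas Theorem 4.1 calibrates for one utility. We make no claim about the running time of computing $W_m$.

## A Technical proofs

A *grid* is a finite set $G\subset[0,1]$ containing $1$. We write $\lceil s\rceil_G=\min\{t\in G:t\ge s\}$.

### A.1 Proof of Proposition 2.1

The trivial cover, with $g_1\equiv1$ and all other components zero, shows that $W_m\le1$.

**Lemma A.1.** *(a) A cover of cost below $1$ can be replaced by one whose components all have minimum zero, without increasing the cost or the number of values of any component.*

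*(b) Suppose the $\mathcal Y_a$ are totally ordered and $B$ is an upper set. A cover can be replaced by a nondecreasing one, without increasing the cost or introducing new values.*

*Proof.* For (a), let the cost be $v<1$ and put $c=\sum_a\min g_a\le v$. The functions $\min\{1,(g_a-\min g_a)/(1-c)\}$ form a cover of cost at most $(v-c)/(1-c)\le v$. For (b), replace $g_a(y)$ by $\min_{y'\ge y}g_a(y')$. For $y\in B$, the vector of minimizers is also in $B$. ∎

Any measure on $B$ with margins dominated by $\mu$ extends to a coupling, since the remaining margins have equal total mass. Thus $W(B,\mu)$ is the largest mass of such a measure. The dual linear program minimizes the cost over nonnegative $g_a$ with $\sum_ag_a\ge1$ on $B$. Truncating at $1$ proves part (a).

For part (b), fix the partitions. Mass may be moved freely within a product cell. Hence $\max_{\mathcal F}Q(B)$ is the largest probability, over couplings of the cell probabilities, of the product cells that meet $B$. By part (a), this is the least cost of a cover that is constant on cells. Lemma A.1(a), or the trivial cover, shows that this cost is at least $W_m$. The level sets of an optimal $m$-level cover give equality. ∎

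### A.2 Proof of Theorem 3.1

We first record a reduction for lower bounds.

**Lemma A.2.** *Fix laws for $S_1,\dots,S_K$ on $[0,1]$. Suppose that, for all grids with $|G_a|\le m+1$, some coupling satisfies $\mathbb P(\sum_a\lceil S_a\rceil_{G_a}\ge1)\ge v$. Then $v\le\rho(K,m)\sum_a\mathbb E S_a$.*

*Proof.* Let $\mathcal Y_a=\{0,1/M,\dots,1\}$, let $Y_a=\lceil MS_a\rceil/M$, and let $B=\{\sum_ay_a\ge1\}$. The identity cover gives $W\le\sum_a\mathbb ES_a+K/M$.

Given an $m$-level cover $g$, let $G_a$ consist of the maxima of the level sets of $g_a$. Let $Y_a^*$ be the maximum of the level set containing $Y_a$. Then $Y_a^*\ge\lceil S_a\rceil_{G_a}$. On the event in the hypothesis, $(Y_a^*)_a\in B$, so $\sum_ag_a(Y_a)=\sum_ag_a(Y_a^*)\ge1$. Thus $W_m\ge v$. Let $M\to\infty$. ∎

**Step 1: upper bound.** There are uniform variables $\theta_1,\dots,\theta_K$ on $(0,1)$ with sum $K/2$. Use pairs $(U,1-U)$ and, if $K$ is odd, one triple $(U,\{U+\tfrac12\},1-\{2U\})$, where braces denote fractional parts.

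Let $f$ be an optimal cover and put $\lambda=m-1+K/2$. Define

$$
N_a(y)=\#\{j\in\{0,\dots,m-1\}:\lambda f_a(y)\ge\theta_a+j\}.
$$

If $\sum_aN_a(y_a)\le m-1$, then $\lambda f_a(y_a)<\theta_a+N_a(y_a)$ for every $a$. Summing gives $\sum_af_a(y_a)<1$, so $y\notin B$. Therefore $(N_a/m)_a$ is an $m$-level cover. Since $\mathbb E_\theta N_a\le\lambda f_a$, some realization costs at most $(\lambda/m)W$. For $K=2$, equality follows from $W_m\ge W$.

**Step 2: equality for $m=1$.** Let $S_a$ be uniform on $[0,2/K]$ with probability $1/K$, and zero otherwise. Then $\sum_a\mathbb ES_a=1/K$. Write $G_a=\{t_a,1\}$.

If $\sum_at_a\ge1$, the event in Lemma A.2 is certain. Otherwise, make the events $\{S_a>0\}$ disjoint. The event occurs whenever some $S_a>t_a$, so its probability is at least $\sum_aK^{-1}(1-Kt_a/2)\ge1/2$. Hence $\rho(K,1)\ge K/2$.

**Step 3: a positive loss for $K\ge3$.** Let $\mathcal Y_a=\{0,\dots,4m\}$ for $a\le3$, and let the other spaces be singletons. Take $B=\{y_1+y_2+y_3\ge4m\}$. Let $\gamma$ be uniform on the triangle $T=\{y_1+y_2+y_3=4m\}$, which has $(2m+1)(4m+1)$ points. For $a\le3$, let $\mu_a$ be the equal mixture of the $a$th margin of $\gamma$ and the point mass at zero. The cover $y_a/(4m)$ gives $W\le1/2$.

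Consider an $m$-level cover of cost below $1$. By Lemma A.1, we may assume that it is nondecreasing, vanishes at zero, and vanishes on the singleton spaces. Its cost is $(1+\mathbb E_\gamma s)/2$, where $s=g_1+g_2+g_3-1\ge0$ on $T$. Since $(2m,2m,0)\in B$, we may assume by symmetry that $g_1(2m)\ge1/2$.

Fix $1\le i\le2m$. The function $g_2$ has at most $m$ jumps. Hence at least $m+1$ points $(i,j,l)\in T$ satisfy $g_2(j)=g_2(j+1)$. At each of them,

$$
s(i,j,l)=s(i-1,j+1,l)+g_1(i)-g_1(i-1)\ge g_1(i)-g_1(i-1).
$$

Summing over these points and over $i$ gives

$$
\mathbb E_\gamma s\ge\frac{m+1}{2(2m+1)(4m+1)}\ge\frac1{16m}.
$$

Thus $W_m\ge(1+1/(16m))/2$. ∎

### A.3 Optimal random rounding in one dimension

The function $H_r$ is nonincreasing and equals $1$ on $(-\infty,0)$. Conditioning on $U_1$ gives

$$
rH_r(x)=\int_{x-1}^xH_r(v)\,dv,\qquad x\ge0.\tag{6}
$$

In particular, $H_r$ is continuous on $[0,\infty)$ and $H_r(0)=1/r$.

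**Lemma A.3.** *For $R>1$, we have $\psi((\log R)/m)\le r_m(R)\le R^{1/m}$. If $m\ge2$, then also $r_m(R)\le\psi((\log R)/(m-1))$. For $b\ge1$,*

$$
1\le\frac{r_m(bR)-1}{r_m(R)-1}\le1+(b-1)\Big(\frac1m+\frac2{\log R}\Big).\tag{7}
$$

*Proof.* Write $\tau=\tau(m-1)$. Since $\tau\ge m$, we have $r_m(R)\le R^{1/m}$ and $r_m(bR)\le b^{1/m}r_m(R)$.

For $t>0$, the martingale $e^{t(U_1+\dots+U_n)}\psi(t)^{-n}$ is bounded up to time $\tau$. At that time the sum lies in $(m-1,m]$. Optional stopping gives

$$
e^{-tm}\le H_{\psi(t)}(m-1)\le e^{-t(m-1)},
$$

which proves the bounds involving $\psi$. In particular, $r_m(R)-1\ge(\log R)/(2m)$. Together with $b^{1/m}\le1+(b-1)/m$, this gives (7). ∎

**Lemma A.4 (A good grid).** *Let $r>1$, $z=H_r(m)$, and $\theta\sim{\rm Unif}(0,1)$. Set*

$$
G=\Big\{\frac{H_r(j+\theta)-z}{1-z}:j=-1,\dots,m-1\Big\}.
$$

*For $s\in[0,1]$,*

$$
\mathbb E\lceil s\rceil_G\le rs+\frac{(r-1)z}{1-z},
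$$

*with equality at $s=0$.*

*Proof.* Let $G'=\{H_r(j+\theta)\}_{j=-1}^{m-1}$ and $v=z+(1-z)s$. It suffices to show that $\mathbb E\lceil v\rceil_{G'}\le rv$, with equality at $v=z$.

This is immediate if $v>1/r$. Otherwise $v=H_r(x)$ for some $x\in[0,m]$. Exactly one of the points $j+\theta$ lies in $(x-1,x]$. It is uniform on that interval, and its image under $H_r$ is at least $v$. Now apply (6). For $x=m$, this image is the smallest grid point, which gives equality. ∎

**Lemma A.5 (A hard distribution).** *Let $1<r<r_m(R)$. There is a finitely supported random variable $Z\in[1/R,1]$ such that $\mathbb E\lceil Z\rceil_G\ge r\,\mathbb EZ$ for every grid $G\subset[1/R,1]$ with $|G|\le m$.*

*Proof.* **Step 1: random grids.** Fix $r'\in(r,r_m(R))$. Suppose a random grid $G$ of this kind satisfies $\mathbb E\lceil y\rceil_G\le r'y$ for all $y\in[1/R,1]$. We derive a contradiction.

Set $N(t)=\mathbb E|G\cap[t,1]|$ for $t\ge1/R$, and $N(t)=\infty$ for $t<1/R$. Define

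$$
h(x)={\rm Leb}\{t\in[0,1]:N(t)>x+1\}.
$$

Then $h=1$ on $(-\infty,0)$ and $h(m-1)=1/R$.

Fix $x\ge0$ and $y$ with $N(y)\le x+1$. Such a $y$ exists because $N(1)=1$. For $t>y$,

$$
\mathbb P(\lceil y\rceil_G<t)\le N(y)-N(t)\le x+1-N(t).
$$

For $t\le y$, this probability is zero. Integrating over $t$ gives

$$
r'y\ge\mathbb E\lceil y\rceil_G\ge\int_0^1\min\{1,(N(t)-x)_+\}\,dt=\int_{x-1}^xh(v)\,dv.
$$

Since $N$ is nonincreasing, the infimum of the admissible $y$ is $h(x)$. Thus $h(x)\ge\mathbb E[h(x-U_1)]/r'$ for all $x\ge0$.

Iterating until the argument is negative yields $h(x)\ge\mathbb E[(r')^{-\tau(x)};\tau(x)\le n]$ for every $n$. Hence $1/R=h(m-1)\ge H_{r'}(m-1)>1/R$, a contradiction.

**Step 2: minimax.** Choose a finite net $\mathcal N\subset[1/R,1]$ that contains both endpoints and has consecutive ratios at most $r'/r$. Consider the finite game with payoff $\lceil y\rceil_G/y$, where $y\in\mathcal N$ and $G\subseteq\mathcal N$ is a grid of size at most $m$.

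Its value exceeds $r$. Otherwise the identity $\lceil y\rceil_G=\lceil\lceil y\rceil_{\mathcal N}\rceil_G$ would give a random grid ruled out by Step 1. The minimax theorem provides a distribution $\omega$ on $\mathcal N$ with $\sum_y\omega(y)\lceil y\rceil_G/y\ge r$ for all such $G$.

Let $\mathbb P(Z=y)$ be proportional to $\omega(y)/y$. This proves the claim for $G\subseteq\mathcal N$. For a general $G$, rounding its points down to $\mathcal N$ can only decrease $\lceil Z\rceil_G$. ∎

### A.4 Proof of Theorem 3.2 and Corollary 3.3

Say that a random variable has *spread at most $\delta$* if it takes values in an interval of length $\delta$.

**Lemma A.6.** *(a) Finitely many random variables, each of spread at most $\delta$, can be coupled so that their sum has spread at most $\delta$.*

*(b) Let $D$ be finitely supported, with mean zero and spread at most $\delta$. There are $V_1,\dots,V_4$, each uniform on $[0,\delta]$, with $D+V_1+\dots+V_4=2\delta$.*

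*Proof.* For (a), realize two variables as a nondecreasing and a nonincreasing function of one uniform variable. Their increments have opposite signs and size at most $\delta$, so their sum has spread at most $\delta$. Proceed by induction.

For (b), the law of $D$ is a mixture of mean-zero laws on at most two of its support points. It suffices to treat each component. If $D=0$, use two pairs $(V,\delta-V)$. Otherwise $-D$ takes values $b$ and $b-d$, with $0<b<d\le\delta$.

Put $L=d\lfloor\delta/d\rfloor\ge\delta/2$. Then ${\rm Unif}[0,\delta]=\frac12{\rm Unif}[0,L]+\frac12\lambda$ for a probability law $\lambda$. Define two kinds of pairs:

- An *idle* pair is $(V,\delta-V)$ with $V\sim\lambda$.
- An *active* pair is $(V',\delta-V)$ with $V\sim{\rm Unif}[0,L]$. Here $[0,L]$ is cut into blocks of length $d$, and $V'$ is the cyclic shift of $V$ by $b$ within its block.

In an active pair, $V'$ is uniform on $[0,L]$. The difference $V'-V$ has mean zero and values $b$ and $b-d$, so it has the law of $-D$. Let a fair coin decide which of $(V_1,V_2)$ and $(V_3,V_4)$ is active, and make the other idle. All four margins are uniform on $[0,\delta]$, and the sum has the law of $2\delta-D$. ∎

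**Step 1: upper bound in (5).** Let $r=r_m(K/\delta)$, and take $G$ and $z$ from Lemma A.4. Restarting the sum at time $\tau(m-1)$ shows that $z\ge H_r(m-1)H_r(1)$. Bernoulli's inequality and $\mathbb E\tau(1)=e$ give $1-H_r(1)\le e(1-1/r)$. Since $z\le H_r(m-1)=\delta/K\le1/16$,

$$
K\lceil0\rceil_G\le K\,\frac{H_r(m-1)-z}{1-z}\le\kappa:=3\delta(1-1/r)\le\frac38.
$$

For an optimal cover $f$, define

$$
g_a=\min\Big\{1,\ \frac{\lceil f_a\rceil_G-\lceil0\rceil_G}{1-\kappa}\Big\}.
$$

On $B$, the numerators sum to at least $1-\kappa$, so $g$ is an $m$-level cover. Lemma A.4, including its equality case, gives $\mathbb E_\theta g_a\le rf_a/(1-\kappa)$. Therefore

$$
\rho(K,m)\le\frac r{1-\kappa}\le r\Big(1+\frac85\kappa\Big)\le r+5\delta(r-1).
$$

**Step 2: the hard instance.** Let $R=\delta^2K>1$, fix $1<r<r_m(R)$, and take $Z$ from Lemma A.5. Put $K_0=K-4\ge K/2$ and

$$
M_0=1-2\delta,\qquad q=\frac{M_0}{K_0\,\delta\,\mathbb EZ}.
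$$

Since $\mathbb EZ\ge1/R$, we have $q\le2\delta M_0$.

Fix any $p\in(0,1)$. Each of $K_0$ *main* coordinates $S_a$ is distributed as $\delta Z$ with probability $pq$, and is zero otherwise. Each of four *balancing* coordinates is uniform on $[0,\delta]$ with probability $p$, and is zero otherwise. Then

$$
\sum_a\mathbb ES_a=pM_0+2p\delta=p.
$$

**Step 3: every choice of grids adds mass.** Fix grids with $|G_a|\le m+1$. If $\sum_a\min G_a\ge1$, the event in Lemma A.2 is certain. Assume otherwise. Then fewer than $\delta K$ grids have $\min G_a\ge\delta/R=1/(\delta K)$.

For each main coordinate, let $T_a=\min\{\delta,\lceil\delta Z\rceil_{G_a}\}\ge\delta Z$. If $\min G_a<\delta/R$, then

$$
G'_a=\{\min(t/\delta,1):t\in G_a,\ t\ge\delta/R\}
$$

is a grid in $[1/R,1]$ with at most $m$ points, and $T_a=\delta\lceil Z\rceil_{G'_a}$. Lemma A.5 gives $\mathbb ET_a\ge r\delta\,\mathbb EZ$. This applies to a fraction at least $1-2\delta$ of the main coordinates. Hence $M:=q\sum_{a\text{ main}}\mathbb ET_a$ satisfies

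$$
M-M_0\ge(1-2\delta)^2(r-1).\tag{8}
$$

**Step 4: converting added mass into failures.** Take disjoint events $E_1$ and $E_2$ with

$$
\mathbb P(E_1)=p,\qquad\mathbb P(E_2)=\min\Big\{1-p,\ \frac{p(M-M_0)}{1+\delta}\Big\}.
$$

Let each main coordinate be nonzero with conditional probability $qM_0/M$ on $E_1$, with conditional probability $q(1+\delta)/M$ on $E_2$, and nowhere else. When nonzero, it has the law of $\delta Z$. Both conditional probabilities are at most $2\delta(1+\delta)<1$. The total probability of being nonzero is at most $pq$.

Let a main coordinate contribute $T_a$ when it is nonzero, and $0$ otherwise. Each contribution lies in $[0,\delta]$ and is at most $\lceil S_a\rceil_{G_a}$. Their sum has conditional mean $M_0$ on $E_1$ and $1+\delta$ on $E_2$. By Lemma A.6(a), we may couple them on each event so that the sum has spread at most $\delta$.

On $E_2$, the sum is then at least $1$. On $E_1$, it equals $M_0+D$, where $D$ satisfies the hypotheses of Lemma A.6(b). Use that lemma to place the four balancing coordinates on $E_1$, and set them to zero elsewhere. The total on $E_1$ is exactly $M_0+2\delta=1$.

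If a main coordinate is nonzero with probability below $pq$, replace some of its zeros by draws of $\delta Z$. This restores its prescribed law and can only increase the rounded sum. By (8) and $(1-2\delta)^2/(1+\delta)\ge1-5\delta$,

$$
\mathbb P\Big(\sum_a\lceil S_a\rceil_{G_a}\ge1\Big)\ge\min\big\{1,\ p\,[1+(1-5\delta)(r-1)]\big\}.
$$

Apply Lemma A.2 with $p$ small, and let $r\uparrow r_m(R)$. This proves the lower bound in (5).

**Step 5: uniform and asymptotic bounds.** Take $\delta=1/8$. Then (5) and (7) bound the ratio in Theorem 3.2 from above for $K\ge3$, and from below for $K\ge128$. For $3\le K<128$, Lemma A.3 gives $r_m(K)-1\le127/m$, while Theorem 3.1 gives $\rho(K,m)-1\ge1/(16m)$.

Now fix $\delta$ and let $\min(K,m)\to\infty$. By (7), both $r_m(K/\delta)-1$ and $r_m(\delta^2K)-1$ are asymptotic to $r_m(K)-1$. All limit points of the ratio therefore lie in $[1-5\delta,1+5\delta]$. Letting $\delta\downarrow0$ completes the proof of Theorem 3.2.

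**Step 6: the corollary.** The first three rows of the table follow from Theorem 3.1. For fixed $m$, we have $\tau(m-1)\ge m$ and $\mathbb P(\tau(m-1)=m)=1/m!$. Hence $r_m(K)\sim(K/m!)^{1/m}$, which gives the fourth row. The last two rows follow from the bounds involving $\psi$ in Lemma A.3. The claim about the least $m$ follows from the fifth row, since $\rho(K,m)$ is nonincreasing in $m$ and $\psi$ is strictly increasing. ∎

### A.5 Proof of Theorem 3.4 and the remark on regret

For (a), the failure set at each $x$ depends on at most $k$ coordinates. Choose an optimal $m$-level cover on those coordinates and set the other components to zero. Its cost is at most $\rho(k,m)W$. Now apply (2) and Section 2.3.

For (b), choose $(B,\mu)$ with $W_m(B,\mu)>bW(B,\mu)$ and set $\alpha=W(B,\mu)\in(0,1)$. Let $f$ be an optimal cover, let $\mu'_a$ be the law of $f_a$ on the set $f_a(\mathcal Y_a)$, and put $B'=\{s:\sum_as_a\ge1\}$. The identity cover gives $W(B',\mu')\le\alpha$. Composing covers with $f$ gives $W_m(B',\mu')\ge W_m(B,\mu)$.

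Let $y^\circ$ be the given point, and embed these finite spaces in $\mathbb R$ by $y_a=y_a^\circ-hs_a/\partial_a\phi(y^\circ)$. As $h\downarrow0$,

$$
\phi(y)=\phi(y^\circ)-h\sum_as_a+o(h).
$$

Choose $\gamma<1$ above every attainable value of $\sum_as_a$ that is below $1$. For small $h$ and $\eta_0=\phi(y^\circ)-h\gamma$, the set $\{\phi<\eta_0\}$ corresponds exactly to $B'$.

Let the features be independent of the outcomes. Then $V(\alpha)=1$. Wherever $\nu_{\rm RA}(x;g)>0$, the penalties must cover $B'$. Therefore $V_m(b\alpha)\le b\alpha/W_m(B',\mu')<1$.

For the remark, the failure set of action $a$ is $\bigcup_{b\ne a}B_b$, where $B_b$ depends only on $(y_a,y_b)$. If $W=1$, use the trivial cover. Otherwise, take an optimal cover $f$ whose components have minimum zero. Placing the other coordinates at zeros of $f$ shows that $f_a+f_b\ge1$ on $B_b$. For $\theta$ uniform on $(0,1)$, the sets $C_a=\{f_a<\theta\}$ and $C_b=\{f_b<1-\theta\}$, $b\ne a$, have a product that avoids every $B_b$. Their expected total miscoverage is $W$. ∎

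### A.6 Proof of Theorem 3.5

Fix $x$, and order each coordinate so that the failure set is an upper set. By Lemma A.1(b), it has a nondecreasing optimal cover $f$. Write

$$
f_a=\int_0^1\mathbf 1\{f_a>v\}\,dv.
$$

Each set $\{f_a>v\}$ is a tail, of probability $p_{a,v}$, say. Let $G=\{1,s_0,\dots,s_{m-1}\}$, which is the grid of Lemma A.4. Replace each tail by the reported tail on the same side with level $\lceil p_{a,v}\rceil_G$, using the whole space for level $1$. This enlarges each tail, so the result is a cover of the required form.

Our choice of $r$ gives $z/(1-z)=\delta\alpha/K$. By Lemma A.4, the nominal cost has mean over $\theta$ at most

$$
\sum_a\int_0^1\Big(rp_{a,v}+(r-1)\frac{\delta\alpha}K\Big)dv=rW+(r-1)\delta\alpha.
$$

Average over $X$ and apply (2). ∎

### A.7 Proof of Theorem 4.1

**Step 1: validity.** For the analysis, draw $A_{n+1}\sim\pi_b(\cdot\mid X_{n+1})$ and define $\ell_{n+1}$ as for the calibration points. The least-norm solution of the linear program is unique, hence equivariant under permutations. Thus $\ell_1,\dots,\ell_{n+1}$ are exchangeable, and they lie in $[0,\bar w]$. Since $\hat p$ does not depend on $A_{n+1}$,

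$$
\mathbb E\sum_a\hat g_a(Y_{n+1}(a))=\mathbb E[\hat p\,\ell_{n+1}]\le\alpha(n+1)\,\mathbb E\frac{\ell_{n+1}}{\sum_{i=1}^{n+1}\ell_i}\le\alpha,
$$

with the convention $0/0=0$.

**Step 2: value of the linear program.** Put

$$
s=\sqrt{\frac{\bar w}{\alpha(n+1)}},\qquad\beta=\frac\Delta\alpha+s\sqrt{1+\frac\Delta\alpha}.
$$

Bars will denote averages over all $n+1$ units. Fix an $m$-level family $g$ of level $\alpha$, with induced options $d(x)=(\pi_{\rm RA}(x;g),\nu_{\rm RA}(x;g))$. Since $g(x,\cdot)$ covers the corresponding failure set, the variables $c_i=c(X_i,d(X_i))$ have mean at most $\alpha+\Delta$. They are i.i.d. in $[0,1]$, so bounding the variance by the mean gives $\mathbb E(\bar c/\alpha-1)_+\le\beta$.

A feasible solution of the linear program uses $d(X_i)$ with probability $\min(1,\alpha/\bar c)$ and uses $\eta=0$ otherwise. By exchangeability and $1-\min(1,1/t)\le(t-1)_+$,

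$$
\mathbb E\eta_{n+1}\ge\mathbb E\nu_{\rm RA}(X;g)-\beta.
$$

Taking the supremum over $g$ gives $\mathbb E\eta_{n+1}\ge V_m(\alpha)-\beta$.

**Step 3: cost of calibration.** Given the features, the $\ell_i$ are independent. The conditional mean $L$ of $\bar\ell$ is at most $\alpha$ plus the average of $\sum_ad_{\rm TV}(\hat\mu_{X_i,a},\mu_{X_i,a})$. Its conditional variance is at most $\bar wL/(n+1)$. Hence $\mathbb E(\bar\ell/\alpha-1)_+\le\beta$, and

$$
\mathbb E(1-\hat p)\le\mathbb E(\bar\ell/\alpha+s^2-1)_+\le\beta+s^2.
$$

When $g^{(n+1)}$ is reported, the certificate is at least $\eta_{n+1}$. The total regret is therefore at most $2\beta+s^2$. This is at most $2\Delta/\alpha+3s$ if $\Delta/\alpha\le1/2$ and $s\le1/3$. In all other cases the stated bound is trivial, because $V_m\le1$ and $\nu_{\rm RA}\ge0$. ∎
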